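# The Price of Persistence in High-dimensional Time Series Clustering via Cross-Predictability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Gu and Whitehouse cluster $d$ time series by recovering the diagonal blocks of the transition matrix $A$ of a Gaussian vector autoregression. Their guarantee requires $\|A\|_2<1$ and a trajectory length of order $(1-\|A\|_2)^{-2}\log d$. We determine how far this can be improved for clusters of size at most a fixed $m\ge2$. We assume that each cluster has a well-conditioned covariance and is connected by entries of $A$ of magnitude at least a small constant $\gamma$, and that the noises of different clusters are not nearly collinear. Let the spectral radius be at most $1-1/\tau$, where $2\le\tau\le d^{3/(2m-3)}$. If $\|A\|_2$ may be as large as $1+\gamma\sqrt{m-1}$, the minimax length is $\Theta(\tau^{1-1/(2m-2)}\log d)$. If $\|A\|_2\le1$, it is $\Theta(\log d)$. For $\tau\le\sqrt d$, we also give a model with $\|A\|_2=1-1/\tau$ on which their regularized Dantzig selector, however it is tuned, needs length $\Omega(\sqrt\tau\log d)$ to have their cluster recovery property.

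## 1 INTRODUCTION

Many monitored quantities, such as the temperature of a room, change slowly relative to the rate at which they are sampled. A record of such sensors may contain a very large number of series $d$, while its length $T$ is shorter than the time a single series takes to forget its past. In this paper, we ask how much this persistence costs when the series are to be clustered.

Hong, Gu and Whitehouse [7] proposed to group series by cross-predictability. They assume a vector autoregressive (VAR) model with a block diagonal transition matrix $A$, and estimate $A$ with a regularized Dantzig selector. When the covariance and their geometric parameters are well behaved, their Theorem 4.3 requires $T\gtrsim(1-\|A\|_2)^{-2}\log d$. This leaves two questions. Is the factor in front of $\log d$ necessary? And can the assumption $\|A\|_2<1$ be relaxed, given that stationarity only needs spectral radius below one?

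We answer both for well-conditioned clusters of bounded size $m$, with links of small constant strength and noises that are not nearly collinear across clusters. Let $\tau$ bound the relaxation time, so that the spectral radius is at most $1-1/\tau$, and let $2\le\tau\le d^{3/(2m-3)}$. Our main result is that, once the spectral norm is allowed to exceed one by a small constant, the optimal length is

$$T\asymp\tau^{\nu}\log d,\qquad \nu=\frac{2m-3}{2m-2}.$$

The exponents for $m=2,3,4$ are $1/2$, $3/4$ and $5/6$. The lower bound holds for every estimator, on models whose geometric parameters in the sense of [7] stay bounded away from zero.

For $\|A\|_2\le1$, the same algorithm that attains this rate needs only $T\asymp\log d$. The assumption of [7] thus sits at a statistical threshold. Under it, their factor $(1-\|A\|_2)^{-2}$ can be removed. Slightly beyond it, a power of the relaxation time is unavoidable. We also show that the factor cannot be removed from the cluster recovery guarantee for their own estimator.

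**Notations** We write $M_{UV}$ for a submatrix, and use $*$ for a full set of rows or columns. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ denotes the semidefinite order. We write $\oint$ for the average over the unit circle and $\mathsf D$ for the delay operator, $\mathsf Ds_t=s_{t-1}$. Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on the parameters $m,\kappa,\gamma,\theta,R$ of Definition 4.1, and never on $d$, $\tau$ or $T$.

## 2 RELATED WORK

We review two lines of work, and then credit the tools that we borrow.

**High-dimensional VAR Estimation** The estimator of [7] and its dependence on $1-\|A\|$ descend from Han, Lu and Liu [6]. Basu and Michailidis [1] allow $\|A\|\ge1$, with bounds governed by the extremes of the spectral density. Bento et al. [2] recover sparse supports under incoherence and stability conditions. For symmetric $A$ and isotropic noise, Vu et al. [13] obtain entrywise estimates from order $\tau^4\log d$ observations. For unit-root regressors, Mei and Shi [9] prove a restricted eigenvalue bound with the scaling that underlies our case $m=2$, and Huang et al. [8] give an example of inconsistent Lasso selection. Chevallier and Ost [3] prove minimax lower bounds for recovering two communities of binary chains. These works do not determine the optimal dependence of VAR clustering on $\tau$.

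**Learning without Mixing** Simchowitz et al. [11] showed that least squares needs no mixing when the noise is isotropic. The closest work to ours is by Tsiamis and Pappas [12]. They use chains of weakly excited states to show that degenerate noise can make identification exponentially hard in the dimension, and they give upper bounds through the controllability Gramian. Our hard instances also exploit weak excitation. The difference is that our blocks have fixed dimension and a well-conditioned stationary covariance, so that the weakness is only temporary. To our knowledge, both the exponent $\nu$ and the change of rate at spectral norm one are new.

**Tools** Our lower bound hides a matching and compares mutual information with $\log d$, as in Gaussian database alignment [4]. Our upper bound uses the block small-ball method of [11]. Lemma B.1 is related to Pták's problem of maximizing a power of a contraction with given spectral radius [10]. It also tracks the size of the noise, which is needed for the exact exponent. Section C reproves a crude form of Gluskin's bound on the inradius of a Gaussian polytope [5].

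## 3 METHODOLOGY

### 3.1 The VAR Model

Let $(X_t)_{t\in\mathbb Z}$ be the stationary solution of

$$X_{t+1}=AX_t+Z_t,\qquad Z_t\sim N(0,\Psi)\text{ i.i.d.},\tag{3.1}$$

where $A\in\mathbb R^{d\times d}$ has spectral radius below one. Its covariance satisfies $\Sigma=A\Sigma A^\top+\Psi$. Both $A$ and $\Psi$ are unknown, and $\Psi$ may be singular.

We observe $X_1,\dots,X_{T+1}$. Let $\mathbf X,\mathbf Y,\mathbf Z\in\mathbb R^{T\times d}$ have $t$-th rows $X_t^\top,X_{t+1}^\top,Z_t^\top$, so that $\mathbf Y=\mathbf XA^\top+\mathbf Z$. The covariance of $X_t$ given the process up to time $t-n$ is the Gramian

$$\Gamma_n=\sum_{h=0}^{n-1}A^h\Psi(A^h)^\top=\Sigma-A^n\Sigma(A^n)^\top.$$

The regularized Dantzig selector of [7] estimates row $i$ of $A$ by

$$\hat\beta_i\in\arg\min_\beta\ \frac{\lambda}{T}\big\|\mathbf X^\top(\mathbf X\beta-\mathbf Y_{*i})\big\|_\infty+\|\beta\|_1.\tag{3.2}$$

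### 3.2 The Proposed Clustering Algorithm

We link two series when every nearly optimal predictor of some small group uses one to predict the other. Let $m$ bound the cluster size and let $R$ bound $\|A\|$. For a set $U$ of at most $m$ series, let $\mathcal B_U$ consist of the matrices $B\in\mathbb R^{U\times d}$ with at most $m^2$ nonzero columns and $\|B\|\le R$. Define

$$Q_U(B)=(\mathbf Y_{*U}-\mathbf XB^\top)^\top(\mathbf Y_{*U}-\mathbf XB^\top).$$

We call $B\in\mathcal B_U$ *admissible* if

$$Q_U(B)\preceq(1+\eta)Q_U(B')+5\delta I\quad\text{for all }B'\in\mathcal B_U.\tag{3.3}$$

Here $\delta=\tau^{-2m}$ and $\eta=8C_1L/T$, where $L=\log(d\tau T)$ and $C_1$ is the constant of Lemma B.3.

> **Algorithm 1: Clustering by Indispensable Predictors**
>
> **Input:** $\mathbf X,\mathbf Y$ and parameters $m,R,\eta,\delta$.
>
> **Output:** A partition of the $d$ series.
>
> 1. For each $U$ with $|U|\le m$, form the set of admissible matrices.
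> 2. Join $i$ and $j$ if, for some such $U$ containing both, every admissible $B$ has $B_{ij}\ne0$.
> 3. Return the connected components.

### 3.3 Discussion

The algorithm does not threshold estimated coefficients. A persistent series can stay near zero throughout the record, and a large coefficient on it is then nearly free. The algorithm also differs from (3.2) in treating rows jointly. Condition (3.3) tests every linear combination of the series in $U$, including combinations that carry almost no noise.

The search ranges over $d^{O(m^2)}$ supports. Its purpose is to show that our lower bounds are attained, and we do not offer it as a practical replacement for (3.2).

## 4 MAIN RESULTS

We first define the model class, and then state the minimax rate and the bounds behind it.

### 4.1 Preliminaries

**Definition 4.1** (Model Class). Fix $m\ge2$, $\kappa>1$, $\gamma>0$, $\theta\in(0,1]$ and $R\ge1$. For $d,\tau\ge2$, the class $\mathcal M(d,\tau,R)$ consists of the models (3.1) in which $A$ is block diagonal with respect to an unknown partition $S_1,\dots,S_k$, and the following hold.

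- **(A1)** Each cluster has at most $m$ members and is connected by the edges $\{i,j\}$ with $\max(|A_{ij}|,|A_{ji}|)\ge\gamma$.
- **(A2)** Each cluster $S$ satisfies $\kappa^{-1}I\preceq\Sigma_{SS}\preceq\kappa I$.
- **(A3)** $\Psi\succeq\theta\,\mathrm{diag}(\Psi_{S_1S_1},\dots,\Psi_{S_kS_k})$.
- **(A4)** $A$ has spectral radius at most $1-1/\tau$, and $\|A\|\le R$.

We write $T^*(d,\tau,R)$ for the least $T$ at which some estimator returns the partition with probability at least $0.9$ under every model in the class.

Independent clusters satisfy (A3) with $\theta=1$. Smaller values of $\theta$ permit correlated noise across clusters.

**Definition 4.2** (Cluster Recovery Property [7]). The estimator (3.2) has the cluster recovery property (CRP) if every $\hat\beta_i$ is nonzero and supported in the cluster of $i$.

Our lower bounds need the link strength to be small enough for the examples to satisfy (A2):

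$$g:=\gamma\sqrt{m-1}\le\tfrac13\big(1-\kappa^{-1/2}\big).\tag{4.1}$$

### 4.2 Theoretical Guarantees

Let $\varepsilon_0=\varepsilon_0(m,\kappa,\gamma)>0$ be the constant of Lemma B.2, and recall that $\nu=(2m-3)/(2m-2)$.

**Theorem 4.3** (Minimax Length). *Assume (4.1). For all sufficiently large $d$ and all $2\le\tau\le d^{3/(2m-3)}$,*

$$T^*(d,\tau,R)\asymp\begin{cases}\tau^{\nu}\log d&\text{if }R\ge1+g,\\[2pt] \log d&\text{if }1\le R\le1+\varepsilon_0.\end{cases}$$

This follows from the next two theorems, which do not restrict $\tau$ in terms of $d$.

**Theorem 4.4** (Lower Bound). *Assume (4.1), and let $k=\lfloor d/m\rfloor\ge2$. Section 5.1 constructs models in $\mathcal M(d,\tau,1+g)$ with independent clusters, whose partitions are indexed by a permutation $\pi$ of $\{1,\dots,k\}$. If $\pi$ is uniformly random, every estimator $\hat\pi$ satisfies*

$$\frac1k\,\mathbb E\,\#\{l:\hat\pi(l)=\pi(l)\}\le\frac{\frac{2m-3}{4}\log\tau+C(1+T\tau^{-\nu})}{\log k}.\tag{4.2}$$

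**Theorem 4.5** (Upper Bound). *Under every model in $\mathcal M(d,\tau,R)$, Algorithm 1 returns the partition with probability at least $1-1/d$ in each of the following cases:*

*(a) $T\ge C\tau^\nu\log(d\tau)$;*

*(b) $R\le1+\varepsilon_0$ and $T\ge C\log(d\tau)$.*

Our last theorem concerns the estimator of [7] under the norm assumption made there.

**Theorem 4.6** (Limit of the Dantzig Selector). *Let $d$ be a multiple of four and $2\le\tau\le\sqrt d$. Section 5.2 constructs a model with independent clusters of size two, $\Sigma=I$, links of magnitude at least $1/2$, and $\|A\|=1-1/\tau$. There is an absolute constant $c>0$ such that, if $T\le c\sqrt\tau\log d$, then with probability tending to one as $d\to\infty$ the CRP fails for all $\lambda>0$. This remains true if each row has its own $\lambda$.*

All proofs are in the supplementary material below. We add three remarks.

**Remark 4.7** (Loss of the High-dimensional Regime). Take $m=2$, $R=1+\gamma$ and $\tau=d^3$. Theorem 4.3 gives $T^*\asymp d^{3/2}\log d$. So if the condition $\|A\|<1$ is relaxed to stationarity and $\|A\|\le1+\gamma$, no guarantee with $T<d$ is possible, even for independent, well-conditioned pairs.

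**Remark 4.8** (Role of Conditioning). Theorem 4.5(b) needs (A2). In Section 5.1 with $m=2$, multiply each driver series by $\sqrt\tau$. This leaves (4.2) unchanged. Each block now maps $(x,y)$ to a vector of squared length

$$(1-1/\tau)^2x^2+(gx/\sqrt\tau+y/2)^2\le\big(1-\tfrac1{2\tau}\big)(x^2+y^2).$$

Hence the lower bound applies to strict contractions when the series may be measured on very different scales.

**Remark 4.9** (Singular Noise). For $m=2$ the hard instances have diagonal, positive definite $\Psi$. For $m\ge3$ their $\Psi$ is singular, but this is inessential. The bound (A.1) below is continuous in $\Psi$, and (A2) holds with slack, so a sufficiently small multiple of $I$ may be added.

## 5 EXAMPLES

In this section we construct the models of Theorems 4.4 and 4.6. Throughout, $\alpha=1-1/\tau$.

### 5.1 Smooth Drivers with Noisy Followers

Put $q=m-1$. Let $s_t$ be the stationary scalar process

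$$(1-\alpha\mathsf D)^qs_t=\sigma\epsilon_t,\qquad\epsilon_t\sim N(0,1)\text{ i.i.d.},\tag{5.1}$$

with $\sigma$ chosen so that $\mathrm{Var}(s_t)=1$. The vector $(s_t,\dots,s_{t-q+1})$ is a first-order VAR with nonsingular covariance, and all eigenvalues of its transition matrix equal $\alpha$. Whiten it and rotate it to obtain a *driver* $\xi_t\in\mathbb R^q$ with

$$\mathrm{Cov}(\xi_t)=I,\qquad s_t=\mathbf 1^\top\xi_t/\sqrt q.$$

The transition matrix $F$ of the driver satisfies $FF^\top\preceq I$ by stationarity. Attach to it a *follower*

$$y_{t+1}=\tfrac12y_t+gs_t+z_t,\qquad z_t\sim N(0,3/4)\text{ i.i.d. and independent of }\xi.$$

The cluster $(\xi,y)$ has transition matrix

$$\begin{pmatrix}F&0\\ \gamma\mathbf 1^\top&1/2\end{pmatrix}.$$

This matrix satisfies (A1), has spectral radius $\alpha$, and has norm at most $\max(\|F\|,1/2)+g\le1+g$.

The follower is the sum of a unit-variance process independent of $\xi$ and a process of standard deviation at most $2g$. The eigenvalues of the cluster's covariance therefore lie in $[(1-2g)^2,(1+2g)^2]$, and (4.1) gives (A2).

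Take $k=\lfloor d/m\rfloor$ independent copies. The positions of the drivers and followers are known, but follower $l$ is attached to driver $\pi(l)$. Any remaining series are independent unit-variance AR(1) singletons with coefficient $1/2$.

These models are favorable in the geometric terms of [7]. Cross-cluster covariances vanish. Each block of $A$ has bounded norm and determinant at least $2^{-m}$. Hence the blocks of $\Sigma$ and of the lag-one covariance $\Sigma A^\top$ have singular values bounded below, uniformly in $\tau$. The inradii used in [7] are at least $m^{-1/2}$ times the least of these singular values.

The intuition for the exponent is as follows. Over $n$ steps, the unpredictable part of $s$ has variance of order $(n/\tau)^{2q-1}$. The follower observes it in constant noise, and so gains about one bit when $n(n/\tau)^{2q-1}\approx1$, that is, when $n\approx\tau^\nu$. Identifying the driver takes $\log k$ bits.

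### 5.2 Slow and Fast Rotations

Let $O$ be the rotation of the plane by a right angle. Take $d/4$ *slow* clusters with transition matrix $\alpha O$ and noise covariance $(1-\alpha^2)I$. Take $d/4$ *fast* clusters with transition matrix $O/2$ and noise covariance $\frac34I$. All clusters are independent, so $\Sigma=I$ and $\|A\|=\alpha$.

For $\gamma\le1/2$ this model lies in $\mathcal M(d,\tau,1)$. When $\tau\le\sqrt d$, Algorithm 1 therefore clusters it from $O(\log d)$ observations. The estimator (3.2) fails because some slow pair stays so close to zero that its columns lie strictly inside the symmetric convex hull of the other columns.

## 6 CONCLUSIONS

Under (A1)–(A4) and (4.1), with $\tau\le d^{3/(2m-3)}$, we have determined the price of persistence for clustering by cross-predictability. There is no price when $\|A\|\le1$, and the price is $\tau^{1-1/(2m-2)}$ when the norm may reach $1+\gamma\sqrt{m-1}$. We have not optimized the dependence on $m$, $\kappa$ and $\gamma$, and $\varepsilon_0$ comes from a compactness argument. We also leave open the rate without (A3), and whether a convex method can attain these bounds.

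---

# Supplementary Material

## A PROOF OF THEOREM 4.4

We first bound the information carried by a noisy copy of (5.1).

**Lemma A.1.** *Let $q\ge1$ and $\tau\ge2$, and let $K_T$ be the covariance of $(s_1,\dots,s_T)$ in (5.1). For every $a>0$,*

$$\log\det(I+aK_T)\le\big(q-\tfrac12\big)\log\tau+C\big(1+T\tau^{-(2q-1)/(2q)}\big),$$

*where $C$ depends only on $q$ and $a$.*

*Proof.* We have $s_t=\sigma\sum_{h\ge0}\binom{h+q-1}{q-1}\alpha^h\epsilon_{t-h}$. In the identity $\mathrm{Var}(s_t)=1$, keep only the terms $\tau\le h\le2\tau$ and use $\alpha^\tau\ge1/4$. This gives $\sigma^2\le C\tau^{-(2q-1)}$. Put $n=\lceil\tau^{(2q-1)/(2q)}\rceil$, so that $\sigma^2n^{2q}\le C$.

*The first $qn$ observations.* Condition on $(s_0,\dots,s_{1-q})$ and write $K_{qn}=K'+K''$, where $K'$ is the covariance of the conditional mean and $K''$ is the conditional covariance. Then $K'$ has rank at most $q$ and trace at most $qn$.

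Since $\binom{h+q-1}{q-1}\le(h+1)^{q-1}$, we have $K''_{tt}\le\sigma^2t^{2q-1}$, and hence $\mathrm{tr}\,K''\le C$. By concavity of $\log\det$,

$$\log\det(I+aK_{qn})\le q\log(1+aqn)+a\,\mathrm{tr}\,K''\le\big(q-\tfrac12\big)\log\tau+C.$$

*Later observations.* Let $w_t=\sqrt a\,s_t+\zeta_t$, where $\zeta$ is independent standard Gaussian white noise. Then

$$\log\det(I+aK_T)=\sum_{t=1}^T\log\mathrm{Var}(w_t\mid w_1,\dots,w_{t-1}).$$

All terms are nonnegative, so the previous step covers $T\le qn$. It remains to show that each conditional variance with $t>qn$ is at most $1+C/n$.

The polynomial

$$\phi(z)=\frac1n\sum_{h=1}^n(1-z^h)^q=1+\sum_{j=1}^q(-1)^j\binom qj\frac1n\sum_{h=1}^nz^{jh}$$

has constant term one and degree $qn$. The conditional variance is therefore at most $\mathrm{Var}(\phi(\mathsf D)w_t)$. The nonconstant coefficients of $\phi$ have Euclidean norm at most $2^q/\sqrt n$, so $\zeta$ contributes at most $1+4^q/n$.

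On the unit circle, $|1-\alpha z|^2\ge\alpha|1-z|^2$. Hence, for $h\le n$,

$$\mathrm{Var}\big((1-\mathsf D^h)^qs_t\big)\le\sigma^2\alpha^{-q}\oint|1+z+\dots+z^{h-1}|^{2q}\le2^q\sigma^2h^{2q-1}\le C/n.$$

By convexity, $\mathrm{Var}(\phi(\mathsf D)s_t)\le C/n$ as well. ∎

*Proof of Theorem 4.4.* Membership in the class was checked in Section 5.1. Let $\mathcal I$ be the mutual information between the observed paths of one driver and its follower.

The follower's path is equivalent to $y_1$ together with $y_{t+1}-y_t/2=gs_t+z_t$ for $1\le t\le T$. Given the entire driver process, these variables are independent Gaussians with variances $1,\frac34,\dots,\frac34$. Subadditivity of differential entropy gives

$$\mathcal I\le\tfrac12\log\mathrm{Var}(y_1)+\tfrac12\log\det\big(I+\tfrac43g^2K_T\big).\tag{A.1}$$

Here $\mathrm{Var}(y_1)\le1+4g^2\le2$ and $\frac43g^2\le1$. Lemma A.1 with $q=m-1$ and $a=1$ yields

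$$\mathcal I\le\tfrac{2m-3}{4}\log\tau+C(1+T\tau^{-\nu}).$$

Let $\mathbb P$ be the joint law of $\pi$ and the data. Let $\mathbb Q$ make $\pi$ and all drivers, followers and singletons independent, with the same marginals. Conditioning on $\pi$ shows that $\mathrm{KL}(\mathbb P\|\mathbb Q)=k\mathcal I$.

Let $N=\#\{l:\hat\pi(l)=\pi(l)\}$. Under $\mathbb Q$ the estimator is independent of $\pi$, so any $j$ specified guesses are all correct with probability at most $(k-j)!/k!$. Therefore

$$\mathbb E_{\mathbb Q}k^N\le\sum_{j=0}^k\binom kj(k-1)^j\frac{(k-j)!}{k!}\le e^k.$$

Apply the variational inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ to $f=N\log k$. We obtain $\mathbb E_{\mathbb P}N\le k(\mathcal I+1)/\log k$, which is (4.2). ∎

## B PROOF OF THEOREM 4.5

The first two lemmas are deterministic and concern a single cluster. In them, $A,\Sigma,\Psi,\Gamma_n$ denote $p\times p$ blocks.

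**Lemma B.1** (Excitation). *Let a cluster of size $2\le p\le m$ satisfy (A2) and (A4), and put $\psi=\|\Psi\|$. Then $c/\tau\le\psi\le\kappa$, and for every integer $r\ge1$,*

$$\Gamma_{mr}\succeq c\,\min(1,r\psi)^2\,\min(1,r/\tau)^{2m-3}\,I.$$

*Proof.* The bound $\psi\le\kappa$ follows from $\Psi\preceq\Sigma$. Whitening preserves the eigenvalues of $A$, and changes $\psi$ and $\lambda_{\min}(\Gamma_n)$ by factors of at most $\kappa$. We may thus assume that $\Sigma=I$. Then $\|A\|\le1$ and $\psi=1-\sigma_{\min}(A)^2$.

Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_p|$. From $\sigma_{\min}(A)\le|\lambda_p|\le1-1/\tau$ we get $\psi\ge1/\tau$. From $|\lambda_p|^{2p}\le|\det A|^2\le1-\psi$ we get $|\lambda_p|\le e^{-\psi/(2p)}$. Consequently,

$$1-|\lambda_p|^r\ge c\min(1,r\psi),\qquad1-|\lambda_j|^r\ge c\min(1,r/\tau)\ \text{ for all }j.\tag{B.1}$$

Put $H=(A^\top)^r$. For a unit vector $v$, define $f_h=(I-H^\top H)^{1/2}H^hv$. Since $\|f_h\|^2=\|H^hv\|^2-\|H^{h+1}v\|^2$, telescoping gives

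$$\sum_{h\ge0}\|f_h\|^2=1,\qquad\sum_{h<p}\|f_h\|^2=v^\top\Gamma_{pr}v=:b^2.$$

Let $\chi(z)=\prod_j(1-\lambda_j^rz)$. By the Cayley–Hamilton theorem, $\chi(z)\sum_hf_hz^h$ is a vector polynomial of degree less than $p$. The norms of its coefficients sum to at most $2^p\sum_{h<p}\|f_h\|\le2^p\sqrt p\,b$. Parseval's identity now gives

$$1\le p4^pb^2\oint|\chi|^{-2}\le\frac{p4^pb^2}{(1-|\lambda_1|^{r})\prod_{j\ge2}(1-|\lambda_j|^r)^2}.$$

In the last step we bounded the factors $j\ge2$ pointwise and used $\oint|1-\lambda_1^rz|^{-2}=(1-|\lambda_1|^{2r})^{-1}$.

By (B.1), $b^2\ge c\min(1,r\psi)^2\min(1,r/\tau)^{2p-3}$. The claim follows because $p\le m$ and $\Gamma_{mr}\succeq\Gamma_{pr}$. ∎

The next lemma is the source of the threshold at norm one.

**Lemma B.2** (Rigidity of Contractions). *There is $\varepsilon_0=\varepsilon_0(m,\kappa,\gamma)>0$ with the following property. Let $p\le m$, and let $A,B\in\mathbb R^{p\times p}$ have norms at most $1+\varepsilon_0$. Suppose that $\Sigma=A\Sigma A^\top+\Psi$, with $\Psi\succeq0$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. If $\Gamma_m\succ0$ and*

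$$(A-B)\Gamma_m(A-B)^\top\preceq\varepsilon_0\Gamma_m,$$

*then $\|A-B\|<\gamma$.*

*Proof.* Suppose otherwise, and take a sequence of counterexamples of a common size $p$, with parameter $\varepsilon\to0$ in place of $\varepsilon_0$. The statement is invariant under orthogonal conjugation, so we may take $\Gamma_m=\mathrm{diag}(\mu_1,\dots,\mu_p)$ with $\kappa\ge\mu_1\ge\dots\ge\mu_p>0$.

By Cayley–Hamilton, $A^m$ is a combination of $I,\dots,A^{m-1}$ with bounded coefficients. Cauchy–Schwarz then gives $A^m\Psi(A^m)^\top\preceq C\Gamma_m$, and hence $A\Gamma_mA^\top\preceq C\Gamma_m$. Reading off the diagonal entries of this inequality and of the hypothesis, we obtain

$$A_{ij}^2\le C\mu_i/\mu_j,\qquad(A_{ij}-B_{ij})^2\le\varepsilon\mu_i/\mu_j.\tag{B.2}$$

Pass to a subsequence along which $A,B,\Sigma,\Psi$ converge and every ratio $\mu_i/\mu_j$ converges in $[0,\infty]$. From now on these four letters denote the limits, so $\|A\|,\|B\|\le1$ and $\|A-B\|\ge\gamma$.

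Group the indices into consecutive classes $J_1,\dots,J_\ell$, putting $i$ and $j$ together when their limiting ratio is finite and positive. By (B.2), $A$ and $B$ are block upper triangular with the same diagonal blocks. If $\ell=1$, then $A=B$, a contradiction.

Otherwise let $J=J_2\cup\dots\cup J_\ell$. For $i\in J$ we have $\mu_i\to0$. Since $\Psi\preceq\Gamma_m$ along the sequence, $\Psi_{JJ}=0$ in the limit. Together with $A_{JJ_1}=0$, this gives

$$\Sigma_{JJ}=A_{JJ}\Sigma_{JJ}A_{JJ}^\top.$$

Thus $|\det A_{JJ}|=1$. Also $|\det B_{JJ}|=1$, because the diagonal blocks agree. A contraction whose determinant has modulus one is orthogonal, and a block triangular orthogonal matrix is block diagonal. Hence $A_{JJ}=B_{JJ}$.

Finally, every column of $A$ or $B$ indexed by $J$ already has norm one within the rows $J$. Since both matrices are contractions, $A_{J_1J}=B_{J_1J}=0$. So $A=B$, again a contradiction. ∎

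We now return to the full $d$-dimensional model, and write $\psi_u=u^\top\Psi u$.

**Lemma B.3** (Uniform Deviations). *There is a constant $C_1$ such that, for any integer $n\ge1$ and $T\ge C_1nL$, the following hold with probability at least $1-1/d$. For all unit vectors $u$ with at most $m$ nonzero entries, and all $v$ with at most $2m^2$ nonzero entries and $\|v\|\le2R$:*

1. $\frac T2\psi_u-\delta\le\|\mathbf Zu\|^2\le2T\psi_u+\delta$;
2. $\langle\mathbf Zu,\mathbf Xv\rangle\le\frac14\|\mathbf Xv\|^2+C_1L\psi_u+\delta$;
3. $\|\mathbf Xv\|^2\ge\frac T8v^\top\Gamma_nv-\delta$.

*Proof.* First fix $u,v$ and omit $\delta$. We may assume that $\psi_u>0$ and $\omega:=v^\top\Gamma_nv>0$, since otherwise the corresponding claims are trivial.

Item 1 fails with probability at most $2e^{-T/16}$, by chi-square tail bounds.

For item 2, successive conditioning shows that $\exp\big(a\langle\mathbf Zu,\mathbf Xv\rangle-a^2\psi_u\|\mathbf Xv\|^2/2\big)$ has mean one for every real $a$. Taking $a=1/(2\psi_u)$, Markov's inequality bounds the failure probability by $e^{-C_1L/2}$.

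For item 3, let $w_t=v^\top X_t$. Given the process up to time $t-n$, this variable is Gaussian with variance $\omega$. The conditional mean of $e^{-w_t^2/(2\omega)}$ is therefore at most $2^{-1/2}$. Apply this bound successively along each residue class modulo $n$, and average over the classes with Jensen's inequality:

$$\mathbb E\exp\Big(-\frac{\|\mathbf Xv\|^2}{2\omega n}\Big)\le2^{-\lfloor T/n\rfloor/2}\le2^{-T/(4n)}.$$

So item 3 fails with probability at most $e^{T/(16n)}2^{-T/(4n)}\le e^{-T/(10n)}$. The three failure probabilities sum to at most $4e^{-C_1L/16}$.

It remains to make the bounds uniform. By Markov's inequality, $\|\mathbf X\|_F^2+\|\mathbf Z\|_F^2\le4\kappa d^2T$ with probability at least $1-1/(2d)$. Also $\|\Psi\|,\|\Gamma_n\|\le\kappa d$ and $C_1L\le T$. On this event, all terms in items 1–3 are Lipschitz in $(u,v)$ with constant $Cd^2T$, where $C$ does not depend on $C_1$.

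A net of the allowed pairs with mesh $c\delta/(d^2T)$ therefore suffices. It can be chosen with at most $e^{C_2L}$ points, where $C_2$ does not depend on $C_1$. A union bound finishes the proof once $C_1$ is large. ∎

*Proof of Theorem 4.5.* Let $r=\lceil\tau^\nu\rceil$ in case (a) and $r=1$ in case (b), and put $n=mr$. Since $r\le2\tau$, we have $L\le\log(2d\tau^2)+\log(T/r)$. By choosing $C$ large in the theorem, we can therefore make $rL/T$ smaller than any given constant. In particular $\eta\le1$ and Lemma B.3 applies. We work on its event.

**Step 1: no edge joins different clusters.** Fix $U$ with $|U|\le m$, and note that $A_{U*}\in\mathcal B_U$. For $B\in\mathcal B_U$ and a unit vector $u$ supported on $U$, put $v=(B-A_{U*})^\top u$. Item 2 gives

$$u^\top Q_U(B)u=\|\mathbf Zu-\mathbf Xv\|^2\ge\|\mathbf Zu\|^2+\tfrac12\|\mathbf Xv\|^2-2C_1L\psi_u-2\delta.\tag{B.3}$$

By item 1, $2C_1L\psi_u\le\frac\eta2(\|\mathbf Zu\|^2+\delta)$. Since $(1+\eta)(1-\eta/2)\ge1$ and $(1+\eta)(2+\eta/2)\le5$, it follows that

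$$u^\top Q_U(A_{U*})u=\|\mathbf Zu\|^2\le(1+\eta)\,u^\top Q_U(B)u+5\delta.$$

Thus $A_{U*}$ is admissible for every $U$. Every edge drawn by the algorithm therefore corresponds to a nonzero entry of $A$.

**Step 2: a bound for admissible matrices.** Let $S$ be a cluster with at least two members, and let $B$ be admissible for $U=S$. Use (3.3) with $B'=A_{S*}$, together with (B.3) and item 1:

$$\tfrac12\|\mathbf Xv\|^2\le\eta\|\mathbf Zu\|^2+2C_1L\psi_u+7\delta\le18C_1L\psi_u+8\delta.$$

Since $A$ is block diagonal, (A3) implies $v^\top\Gamma_nv\ge\theta\,v_S^\top(\Gamma_n)_{SS}v_S$. Put $\Delta=B_{*S}-A_{SS}$, so that $v_S=\Delta^\top u$. Item 3 now yields

$$\Delta(\Gamma_n)_{SS}\Delta^\top\preceq\frac{CL}{T}(\Psi_{SS}+\delta I).\tag{B.4}$$

**Step 3: $\|\Delta\|<\gamma$.** Let $\psi=\|\Psi_{SS}\|$, so that $c/\tau\le\psi\le\kappa$ by Lemma B.1.

In case (a), $r^2\ge\tau$, and so $\min(1,r\psi)^2\ge c\psi$. Moreover $\min(1,r/\tau)^{2m-3}\ge\tau^{-\nu}\ge1/r$. Lemma B.1 thus gives $(\Gamma_n)_{SS}\succeq(c\psi/r)I$. Since $\delta\le C\psi$, inequality (B.4) implies $\|\Delta\|^2\le CrL/T<\gamma^2$.

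In case (b), Lemma B.1 with $r=1$ gives $(\Gamma_m)_{SS}\succeq c\tau^{-(2m-1)}I\succeq c\delta I$. Also $\Psi_{SS}\preceq(\Gamma_m)_{SS}$. The right side of (B.4) is therefore at most $\varepsilon_0(\Gamma_m)_{SS}$ when $L/T$ is small. Both $A_{SS}$ and $B_{*S}$ have norm at most $R\le1+\varepsilon_0$, so Lemma B.2 gives $\|\Delta\|<\gamma$.

In both cases, every admissible $B$ has $B_{ij}\ne0$ whenever $i,j\in S$ and $|A_{ij}|\ge\gamma$. By (A1), the algorithm connects $S$. Together with Step 1, this shows that its components are exactly the clusters. ∎

## C PROOF OF THEOREM 4.6

Consider the model of Section 5.2.

**Step 1: some slow cluster stays near zero.** For a slow cluster $S$, let $E=\sum_{t=1}^T\|(X_t)_S\|^2$. The coordinates of $O^{-t}(X_t)_S$ are two independent copies of (5.1) with $q=1$. By Lemma A.1,

$$\mathbb Ee^{-16E}=\det(I+32K_T)^{-1}\ge\tau^{-1/2}e^{-C(1+T/\sqrt\tau)}\ge d^{-1/2}$$

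when $c$ is small and $d$ is large. Hence $\mathbb P(E\le\frac1{16}\log d)\ge d^{-1/2}-d^{-1}$. There are $d/4$ independent slow clusters. With probability tending to one, some slow cluster $S_0$ therefore has

$$\|\mathbf X_{*j}\|\le\tfrac14\sqrt{\log d}\qquad\text{for both }j\in S_0.$$

**Step 2: the hull of the fast columns contains a larger ball.** Let $x^1,\dots,x^{d/4}\in\mathbb R^T$ be the first columns of the fast clusters. They are independent. Their autocovariance is zero at odd lags and $(-1/4)^h$ at lag $2h$, so Gershgorin's theorem gives $\mathrm{Cov}(x^l)\succeq I/3$.

For a fixed unit vector $w$ and large $d$, the Gaussian tail then gives $\mathbb P(|\langle x^l,w\rangle|\ge\frac12\sqrt{\log d})\ge d^{-1/2}$. The probability that this event fails for every $l$ is at most $e^{-\sqrt d/4}$.

The unit sphere has a $1/d$-net with at most $(3d)^T=e^{o(\sqrt d)}$ points, because $T\le cd^{1/4}\log d$. By Markov's inequality, $\max_l\|x^l\|\le d$ with probability tending to one. Hence, with probability tending to one,

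$$\inf_{\|w\|=1}\max_l|\langle x^l,w\rangle|\ge\tfrac12\sqrt{\log d}-1\ge\tfrac13\sqrt{\log d}.$$

Equivalently, $\mathrm{conv}\{\pm x^l\}$ contains the centered ball of radius $\frac13\sqrt{\log d}$.

**Step 3: the columns of $S_0$ are never selected.** On these two events, each $j\in S_0$ has a representation $\mathbf X_{*j}=\sum_lb_lx^l$ with $\|b\|_1\le3/4$. If $\beta_j\ne0$, use this representation to move the coefficient $\beta_j$ onto the columns $x^l$. This preserves $\mathbf X\beta$ and decreases $\|\beta\|_1$ by at least $|\beta_j|/4$.

The loss in (3.2) depends on $\beta$ only through $\mathbf X\beta$. So every minimizer, for every row and every $\lambda$, vanishes on $S_0$. For $i\in S_0$, the vector $\hat\beta_i$ is then either zero or has a nonzero entry outside $S_0$. In both cases the CRP fails. ∎

## D PROOF OF THEOREM 4.3

In the stated range, $\log(d\tau)\le4\log d$. Both upper bounds therefore follow from Theorem 4.5.

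Suppose that $R\ge1+g$. Since $\tau\le d^{3/(2m-3)}$, we have $\frac{2m-3}4\log\tau\le\frac34\log d$. If $T\le c\tau^\nu\log d$ with $c$ small, the right side of (4.2) is at most $0.8$ for large $d$. The partition determines $\pi$, so the average probability of recovering it is at most $0.8$. Hence $T^*>c\tau^\nu\log d$.

For the lower bound in the second case, use the construction of Section 5.1 with cluster size two, relaxation time two and link strength $\gamma$. Its blocks have spectral radius $1/2$ and norm at most $1/2+\gamma<1$. These models therefore belong to $\mathcal M(d,\tau,R)$ for all $\tau\ge2$ and $R\ge1$. Inequality (4.2) bounds the average probability of recovery by $C(1+T)/\log\lfloor d/2\rfloor$. Hence $T^*\ge c\log d$ for large $d$. ∎
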